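# Factor Models with Local Factors: Exact Rates for Eigenvector Partial Sums and a Gap at the Relevance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a panel with $n$ series and $T\asymp n$ periods, Freyaldenhoven (2021) counts the factors that affect more than $n^\tau$ series by combining eigenvalues with partial sums of eigenvectors. We derive the exact order of his statistic for every factor whose strength grows polynomially. When all factors do so and the errors are Gaussian white noise, we also cover the noise eigenvectors, and show that his ratio estimator converges to the total number of factors.

We then use partial sums of eigenvectors to delete a vanishing share of the series. In his model, the remaining eigenvalues keep their size for relevant factors and are bounded for all others, so a ratio estimator is consistent without a gap assumption. The method tolerates local factors of any number and size, provided that they jointly affect few series relative to the deletion budget. Under further conditions, which allow serial and cross-sectional dependence, the leading eigenvalues agree to first order with those of the infeasible panel without local factors. For Gaussian white noise and well-spread loadings this attains the optimal detection threshold, while no estimator based on eigenvalues alone is consistent at any strength.

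JEL-Classification: C38, C52, C55

KEYWORDS: high-dimensional data, local factors, weak factors, number of factors, robust principal components

## 1 Introduction

Estimators of the number of factors usually look for a gap in the scree plot. Local factors, which load on only some of the series, fill that gap. Freyaldenhoven (2021), henceforth F21, calls a factor relevant if it affects $n^{\alpha_k}$ series with $\alpha_k>\tau$, and gives economic reasons for $\tau=1/2$. To separate these factors from the rest, he rescales each eigenvalue by the sum of the $z=n^\tau g(n)$ largest squared entries of its eigenvector, where $g(n)$ diverges slowly. His central result, Theorem 4, gives rates for the resulting statistic $\hat\Upsilon^u_{zk}$.

At $\tau=1/2$ and $u>0$, that theorem gives only upper bounds for irrelevant factors and for noise. The estimator he recommends also needs an extra assumption, which excludes every factor with $0<\alpha_k\le1/2$. This paper supplies the missing rates and then constructs a statistic that needs no such assumption. Table 1 compares the results.

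| Statistic | $\alpha_k>1/2$ | $0<\alpha_k\le1/2$ | Noise |
|---|---|---|---|
| Eigenvalue | $\asymp n^{\alpha_k}$ | $\asymp n^{\alpha_k}$ | $\asymp1$ |
| $\hat\Upsilon^2_{zk}$, F21 | $\asymp n$ | $O_p(n^{2\alpha_k}/g^2)$ | $O_p(1/g^2)$ |
| $\hat\Upsilon^2_{zk}$, Theorem 1 | $\asymp n$ | $\asymp n^{2\alpha_k}/g^2$ | $\asymp(\log n)^2/n$ |
| Trimmed eigenvalue, Theorem 3 | $\asymp n^{\alpha_k}$ | $\asymp1$ | $\asymp1$ |

Table 1: Rates in the model of F21 with $\tau=1/2$. The noise entry in the third row assumes Gaussian white noise and that all $\alpha_k$ are positive.

The growth exponent of $\hat\Upsilon^2_{zk}$ is continuous at $\alpha_k=1/2$. The exponent of the trimmed eigenvalue jumps from $0$ to $1/2$.

Trimming also helps outside that model. Suppose that one factor has unit loadings on $\sqrt n$ series and another has loadings $\sqrt{d/n}$ on all series. Their strengths are $\sqrt n$ and $d$, but they contribute $1/n$ and $d/n$ to the variance of the cross-sectional average. If $1\ll d\ll\sqrt n$, the weaker factor is the one that matters in the aggregate. F21 excludes this case by tying strength to support size. We require instead that relevant factors keep a diverging strength after any $2z$ series are deleted, and that irrelevant ones have bounded strength outside a common set of $o(z)$ series.

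Theorem 3 establishes the gap under these conditions. Theorem 4 adds assumptions on the errors and loadings, and shows that the local factors then have no first-order effect on the trimmed scree plot. For Gaussian white noise, Theorem 7 shows that the resulting detection threshold is optimal, and Theorem 8 shows that eigenvectors are indispensable.

Bai and Ng (2002), Onatski (2010) and Ahn and Horenstein (2013) count factors from eigenvalues, so Theorem 8 applies to their estimators. Bai and Ng (2023) and Fan et al. (2024) study principal components for weak factors, without separating local from pervasive ones. Uematsu and Yamagata (2023) and Wei and Zhang (2024) estimate sparse loadings and their strengths in models where strength is tied to support size. Low-rank plus sparse decompositions (Chandrasekaran et al. 2012, Farnè 2026) address a different departure, in which every series may be linked to a few others.

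Our deletion rule adapts the spectral filters of robust statistics (Diakonikolas et al. 2019). Scoring observations by their leverage in a leading eigenspace is due, in list-decodable mean estimation, to Diakonikolas et al. (2021). Low-rank approximation with outlying columns is studied by Xu et al. (2012) and Bhaskara and Kumar (2018). The closest precedent for Theorem 4 is Ivkov and Schramm (2026), who combine eigenvector-guided deletion with delocalization to recover a single spike in a corrupted Wigner matrix. Here one deterministic subpanel recovers all leading eigenvalues, with spikes of arbitrary relative size and dependent errors. Theorem 1(c) builds on the known near-orthogonality of noise eigenvectors to the signal (Bloemendal et al. 2016, Liao et al. 2026), of which we prove the version we need.

## 2 A Model with Local Factors of Arbitrary Size

For a $T\times n$ matrix $M$, let $\Psi_k(M)$ be the $k$th largest eigenvalue of $M'M/T$, and let $M_{-S}$ be $M$ with the columns in $S$ set to zero. We write $\|\cdot\|$ for the spectral norm, $|x|$ for the Euclidean norm, and $|x|_{(z)}$ for the Euclidean norm of the $z$ entries of $x$ that are largest in absolute value. The last is itself a norm. The vector $\iota_i$ is the $i$th coordinate vector. We write $Y_n\asymp_p y_n$ if $Y_n/y_n$ and $y_n/Y_n$ are both $O_p(1)$, and "wpa1" for "with probability approaching one".

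We use three standard facts repeatedly. Zeroing columns cannot increase $\Psi_k$. By Weyl's inequalities, $|\Psi_k(M+N)^{1/2}-\Psi_k(M)^{1/2}|\le\|N\|/\sqrt T$. Finally, $\Psi_{k+j}(M)\le\Psi_k(M+N)$ if $N$ has rank at most $j$.

Throughout, $z$ is an integer sequence with $z\to\infty$ and $z=o(n)$. The data are a $T\times n$ matrix $X$ with errors $e$.

**Assumption 1.**

(a) $n/T\to c\in(0,\infty)$.

(b) $\Psi_1(e)=O_p(1)$, and for some constants $c_1,c_2>0$, $\Psi_{\lfloor c_1n\rfloor}(e)\ge c_2$ wpa1.

**Assumption 2.** $X=F\Lambda'+e$, where $F$ and $\Lambda$ are nonrandom with a fixed number $r$ of columns. Further:

(a) $F'F/T=I_r$, $\Lambda'\Lambda=\mathrm{diag}(d_1,\dots,d_r)$ with $d_1\ge\dots\ge d_r$, and the loadings are uniformly bounded.

(b) For each $k$ there are $\alpha_k\in[0,1]$ and a set $\mathcal A_k$ with $|\mathcal A_k|\asymp n^{\alpha_k}$, $\sum_{i\in\mathcal A_k}\lambda_{ik}^2\asymp n^{\alpha_k}$ and $\sum_{i\notin\mathcal A_k}\lambda_{ik}^2=O(1)$.

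(c) $z=n^\tau g(n)$, where $\tau\in[0,1)$, $g(n)\to\infty$ and $g(n)=o(n^\epsilon)$ for every $\epsilon>0$.

These two assumptions are implied by those of F21. We do not use his Assumptions 3(a)–(d), 4 or 5.

### 2.1 Relevant factors without restrictions on the size of loadings

Most of our results hold in a larger model. For a matrix $C$, define
$$a_k=\Psi_k(C),\qquad b_k=\min_{|S|\le2z}\Psi_k(C_{-S}),\qquad a_0=b_0=\infty .$$
Thus $b_k$ is the part of the $k$th strength that survives the deletion of any $2z$ series.

**Assumption 3.** $X=C+H+e$.

(a) $C$ is nonrandom with bounded rank. The columns of $H$ vanish outside a set $B$ with $|B|\le s$, where $s=o(z)$ is nonrandom.

(b) For a fixed integer $r_1\ge0$, $b_{r_1}\to\infty$ and $a_{r_1+1}=O(1)$.

The matrix $H$ collects the local factors. Their number and loadings are unrestricted, they may be correlated with the factors in $C$, and both $H$ and $B$ may depend on $e$. We call $r_1$ the number of relevant factors. It does not depend on how the common component is split, since $\min_{|S|\le z}\Psi_k((C+H)_{-S})$ diverges exactly when $k\le r_1$.

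**Lemma 1.** *Assumption 2 implies Assumption 3 with $r_1=\#\{k:\alpha_k>\tau\}$. Moreover, $a_k/d_k\to1$ and $b_k/d_k\to1$ for $k\le r_1$.*

*Proof.* Write $F\Lambda'=C^s+C^w$, where $C^s$ contains the first $r_1$ factors. Put $B=\bigcup_{k>r_1}\mathcal A_k$, $C=C^s+C^w_{-B}$ and $H=C^w-C^w_{-B}$. Then $|B|=O(n^\tau)=o(z)$. Also $\|C^w_{-B}\|=O(\sqrt T)$, which gives $a_{r_1+1}=O(1)$. Since loadings are bounded, zeroing $2z$ columns of $C^s$ changes it by $O(\sqrt{zT})$ in norm. For $k\le r_1$, both $\sqrt{a_k}$ and $\sqrt{b_k}$ therefore equal $\sqrt{d_k}+O(\sqrt z)$, and $z=o(d_k)$. □

Our sharpest results need one more assumption.

**Assumption 4.** For some constant $M$:

(a) $e=\varepsilon R$. The columns $\varepsilon_i$ of $\varepsilon$ are independent, $\mathbb E(y'\varepsilon_i)^4\le M|y|^4$ for all $y$, and $\|\varepsilon\|=O_p(\sqrt T)$. The $n\times n$ matrix $R$ is nonrandom, with absolute row and column sums at most $M$.

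(b) $\Psi_1(e)$ and $\Psi_{3z}(e)$ converge in probability to the same constant $\omega>0$.

(c) The projection $P$ on the row space of $C$ satisfies $\max_{|S|\le2z}\sum_{i\in S}P_{ii}\to0$.

Part (a) allows heteroskedasticity, serial dependence and spatial moving averages. Part (b) holds whenever the spectral distribution of $e'e/T$ converges and its largest eigenvalue converges to the upper end of the limiting support. This is the property on which Onatski (2010) builds. Part (c) says that the loadings in $C$ are well spread.

By *Gaussian white noise* we mean i.i.d. $N(0,\sigma_e^2)$ errors with $n/T\to c$. These satisfy Assumptions 1 and 4(a)–(b), with $\omega=\sigma_e^2(1+\sqrt c)^2$.

## 3 Asymptotics for Partial Sums and Trimmed Eigenvalues

### 3.1 Partial Sums of a Single Eigenvector

Let $\hat\psi_k=\Psi_k(X)$, let $\hat v_k$ be the associated unit eigenvector, and let $\hat\lambda_k=\hat\psi_k^{1/2}\hat v_k$ be the principal component loadings. With $m_k=|\hat\lambda_k|_{(z)}^2$, the statistic of F21 can be written as
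$$\hat\Upsilon^u_{zk}=\hat\psi_k^{\,1-u/2}\,n^{u/2}\,(m_k/z)^u. \tag{1}$$

**Theorem 1.** *Under Assumptions 1 and 2, for fixed $u\ge0$ and fixed $k$:*

*(a) If $\alpha_k>\tau$, then $\hat\Upsilon^u_{zk}\asymp_p n^{u/2+(1-u/2)\alpha_k}$.*

*(b) If $0<\alpha_k\le\tau$, then $\hat\Upsilon^u_{zk}=(1+o_p(1))\,d_k^{1+u/2}n^{u/2}z^{-u}$.*

*(c) If the errors are Gaussian white noise, all $r$ exponents are positive, and $k>r$, then*
$$\hat\Upsilon^u_{zk}=(1+o_p(1))\,\omega^{1+u/2}\,n^{-u/2}\,\big(2\log(n/z)\big)^u .$$

*Proof.* Part (c) is proved in the Appendix. Let $\alpha_k>0$, and put $Z=e/\sqrt T$ and $\hat\sigma=\hat\psi_k^{1/2}$. By Weyl's inequality, $\hat\sigma=\sqrt{d_k}+O_p(1)$. Let $\hat u$ be the $k$th left singular vector of $X$, and define $q_l=F_l'\hat u/\sqrt T$ and $p_l=\lambda_{\cdot l}'\hat v_k/\sqrt{d_l}$. The singular vector equations give
$$|\sqrt{d_l}\,p_l-\hat\sigma q_l|\le\|Z\|,\qquad|\sqrt{d_l}\,q_l-\hat\sigma p_l|\le\|Z\|.$$
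Eliminating $p_l$ yields $|q_l|\,|\sqrt{d_l}-\hat\sigma|\le\|Z\|$. If $\alpha_l\ne\alpha_k$, then $|\sqrt{d_l}-\hat\sigma|\ge\sqrt{d_l}/2$ wpa1, so $|q_l\lambda_{\cdot l}|=O_p(1)$.

Now $\hat\lambda_k=\sum_lq_l\lambda_{\cdot l}+Z'\hat u$ with $|q_l|\le1$. Let $\mathcal B$ be the union of the sets $\mathcal A_l$ with $\alpha_l=\alpha_k$. It follows that
$$\sum_{i\notin\mathcal B}\hat\lambda_{ik}^2=O_p(1),\qquad\max_i|\hat\lambda_{ik}|=O_p(1),\qquad|\mathcal B|\asymp n^{\alpha_k}.$$
If $\alpha_k\le\tau$, then eventually $|\mathcal B|\le z$, so $m_k=\hat\psi_k-O_p(1)$. If $\alpha_k>\tau$, then
$$(z/|\mathcal B|)\big(\hat\psi_k-O_p(1)\big)\le m_k\le z\,O_p(1),$$
so $m_k\asymp_pz$. Substituting in (1) proves (a) and (b). □

Part (a) is the rate in F21, here under fewer assumptions. For $u>0$, he obtains the order in (b) only when $\alpha_k>\max\{(1+\tau)/3,(\alpha_1+4\tau)/6\}$, a range that is empty for $\tau\le1/2$. Part (c) is smaller than his bound by a factor of $(n/z)^u$, up to logarithms. We do not improve his bound for $\alpha_k=0$.

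The size of the noise term decides the behavior of his recommended estimator. That estimator is $FR=\arg\max_{0\le k\le r_{max}}\hat\Upsilon^2_{zk}/\hat\Upsilon^2_{z,k+1}$, with a mock value $\hat\Upsilon^2_{z0}\asymp_pn$.

**Corollary 1.** *Let Assumption 2 hold with $\tau=1/2$, $1\le r\le r_{max}$ and $\alpha_r>0$, and let the errors be Gaussian white noise. Then $FR=r$ wpa1. In this model, $FR$ is therefore consistent for $r_1$ if and only if no factor has $\alpha_k\le1/2$.*

*Proof.* By (1), $FR$ maximizes $m_k/m_{k+1}$, with $m_0\asymp_pz$. Theorem 1 gives $m_k\asymp_p\min(d_k,z)$ for $1\le k\le r$, and $m_k\asymp_pz\log n/n$ for fixed $k>r$. Put $\beta=\min(d_r,z)$, which grows polynomially. The ratio is $O_p(z/\beta)$ for $k<r$ and $O_p(1)$ for $k>r$. At $k=r$ it has exact order $\beta n/(z\log n)$, which exceeds $z/\beta$ by the diverging factor $\beta^2/(g^2\log n)$. □

### 3.2 Trimmed Eigenvalues

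We now use squared eigenvector entries to decide which series to delete. Fix an integer $K>r_1$, and let $J=\lfloor z/K\rfloor$. Start with all series, each with a score of zero, and repeat the following steps $J$ times:

1. Compute orthonormal eigenvectors $v_1,\dots,v_K$ for the $K$ largest eigenvalues of $X'X/T$ restricted to the remaining series.
2. Add $\sum_{l\le K}v_{il}^2$ to the score of each remaining series $i$.
3. Delete every series whose score is at least one.

Let $\hat S$ be the set of deleted series. The *trimmed eigenvalues* are
$$\hat\mu_k=\Psi_k(X_{-\hat S}),\qquad k=1,\dots,K .$$

**Lemma 2.** *Let $v_1,\dots,v_k$ be orthonormal leading right singular vectors of a matrix $N$. For every set $S$,*
$$\Psi_k(N_{-S})\ge\Big(1-\sum_{i\in S}\sum_{l\le k}v_{il}^2\Big)\Psi_k(N).$$

*Proof.* Let $V=[v_1\cdots v_k]$, and let $D$ be the diagonal projection that zeroes the coordinates in $S$. Since $N'N/T\succeq\Psi_k(N)VV'$, we have $N_{-S}'N_{-S}/T\succeq\Psi_k(N)DVV'D$. The $k$th eigenvalue of $DVV'D$ is the smallest eigenvalue of $I_k-V'(I-D)V$. This is at least $1-\mathrm{tr}\,V'(I-D)V$. □

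**Theorem 2.** *Let $K\le z\le n-K$. For every matrix $X$, we have $|\hat S|\le z$. For every $k\le K$ and every set $B$,*
$$\Big(1-\frac{2|B|}{J}\Big)\hat\mu_k\le\Psi_k(X_{-B}). \tag{2}$$

*Proof.* Each round distributes a total score of $K$, and each deleted series has a score of at least one. Hence $|\hat S|\le KJ\le z$.

A series gains at most one per round, and gains nothing once deleted. Every score therefore stays below two, and the series in $B$ receive at most $2|B|$ in total. So in some round they receive $\ell\le2|B|/J$. We may assume $2|B|<J$, since otherwise (2) is trivial. Let $S\subset\hat S$ be the set deleted before that round. Applying Lemma 2 to $X_{-S}$ gives
$$\Psi_k(X_{-B})\ge\Psi_k(X_{-(S\cup B)})\ge(1-\ell)\Psi_k(X_{-S})\ge(1-\ell)\hat\mu_k .\qquad\square$$

A single subpanel thus does almost as well as the best deletion of $o(z)$ series, for all $k\le K$ at once. The bound does not involve the size of the entries of $X$.

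**Theorem 3.** *Under Assumptions 1 and 3(a), for each $k\le K$, $1/\hat\mu_k=O_p(1)$ and*
$$\sqrt{b_k}-O_p(1)\le\sqrt{\hat\mu_k}\le(1+o(1))\big(\sqrt{a_k}+O_p(1)\big). \tag{3}$$
*In particular:*

*(a) If Assumption 3(b) also holds, then $\hat\mu_k\ge(1-o_p(1))b_k\to\infty$ for $k\le r_1$, and $\hat\mu_k\asymp_p1$ for $r_1<k\le K$.*

*(b) Under Assumptions 1 and 2, $\hat\mu_k=(1+o_p(1))d_k$ if $\alpha_k>\tau$, and $\hat\mu_k\asymp_p1$ if $\alpha_k\le\tau$ or $k>r$.*

*Proof.* Let $X^0=C+e$. The panels $X$ and $X^0$ agree outside $B$, and $s/J\to0$. Theorem 2 therefore gives
$$\Psi_k\big(X^0_{-(B\cup\hat S)}\big)\le\hat\mu_k\le(1+o(1))\Psi_k(X^0). \tag{4}$$
Eventually $|B\cup\hat S|\le2z$, so (3) follows from Weyl's inequality. Next, $X_{-\hat S}-e$ has rank at most $\mathrm{rank}(C)+s+z$. Hence, for large $n$,
$$\hat\mu_k\ge\Psi_{3z}(e), \tag{5}$$
which is at least $c_2$ wpa1. Part (a) follows, and Lemma 1 gives part (b). □

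### 3.3 Comparison with the Panel without Local Factors

The $O_p(1)$ terms in (3) matter when a factor is only as strong as the noise. In that range, deleting series on the basis of the data could destroy a detectable eigenvalue. We now show that it does not.

Call a random vector $x$, indexed by the series, *spread* if $|x|_{(2z)}=o_p(1)$.

**Lemma 3.** *Let Assumptions 1(a) and 4(a) hold, and put $Z=e/\sqrt T$. Let $f\in\mathbb R^T$ and $v\in\mathbb R^n$ be nonrandom unit vectors, with $v$ spread. For each fixed $p\ge0$, the vectors $(Z'Z)^pv$ and $(Z'Z)^pZ'f$ are spread.*

*Proof.* Put $E=\varepsilon/\sqrt T$, so that $Z=ER$. Both vectors are built by a recursion $x_j=M_jx_{j-1}$, with $x_0\in\{f,v\}$ and $M_j\in\{E,E',R,R'\}$. We show by induction that every $x_j$ indexed by the series is spread.

Suppose that $M_j=R$. By the Cauchy–Schwarz inequality, for $|S|\le2z$ and any $x$,
$$\sum_{i\in S}(Rx)_i^2\le M\sum_lw_lx_l^2,\qquad w_l=\sum_{i\in S}|R_{il}|.$$
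Since $w_l\le M$ and $\sum_lw_l\le2zM$, this gives $|Rx|_{(2z)}\le M|x|_{(2z)}$. The same argument applies to $R'$.

Suppose that $M_j=E'$, so that the $i$th entry of $x_j$ is $E_i'x_{j-1}$. Let a superscript $(i)$ indicate that $E$ is replaced throughout by $E-E_i\iota_i'$. Then
$$x_{j-1}-x_{j-1}^{(i)}=\sum_{l=1}^{j-1}M_{j-1}^{(i)}\cdots M_{l+1}^{(i)}\big(M_l-M_l^{(i)}\big)x_{l-1}.$$
The vector $(M_l-M_l^{(i)})x_{l-1}$ equals $E_i\,(x_{l-1})_i$ if $M_l=E$, equals $\iota_i\,(x_l)_i$ if $M_l=E'$, and is zero otherwise. All the matrices have norm at most $\max(\|E\|,M)=O_p(1)$. Hence, uniformly in $i$,
$$|(x_j)_i|\le O_p(1)\Big(\frac{|\varepsilon_i'y_i|}{\sqrt T}+\sum_l|(x_l)_i|\Big).$$
Here the sum runs over those $l<j$ for which $x_l$ is indexed by the series, and $y_i$ is $x_{j-1}^{(i)}$ scaled to unit length (or zero).

The sum is spread by the induction hypothesis. Since $y_i$ is independent of $\varepsilon_i$, we have $\sum_i(\varepsilon_i'y_i)^4=O_p(n)$. By the Cauchy–Schwarz inequality,
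$$\max_{|S|\le2z}\frac1T\sum_{i\in S}(\varepsilon_i'y_i)^2=O_p(\sqrt{zn}/T)=o_p(1).\qquad\square$$

**Theorem 4.** *Under Assumptions 1, 3(a) and 4, for each $k\le K$,*
$$\hat\mu_k/\Psi_k(C+e)\to_p1 .$$

*Proof.* The upper bound is in (4). For the lower bound, fix $\gamma>0$ and again write $X^0=C+e$. On the event $\Psi_k(X^0)\le(1+\gamma)^2\omega$, inequality (5) and Assumption 4(b) give $\hat\mu_k/\Psi_k(X^0)\ge(1+\gamma)^{-2}-o_p(1)$.

Now work on the complementary event. We may also assume $\|Z\|\le(1+\gamma/2)\sqrt\omega$, which holds wpa1. Let $UDV'$ be the compact singular value decomposition of $C/\sqrt T$. Let $(\sigma,\tilde u,\tilde v)$ be any of the $k$ leading singular triples of $X^0/\sqrt T$. Then
$$\|Z\|/\sigma\le\rho:=\frac{1+\gamma/2}{1+\gamma}<1,\qquad\sigma\tilde v=Z'\tilde u+Vx,\qquad\sigma\tilde u=Z\tilde v+Uy,$$
where $x=DU'\tilde u$ and $y=DV'\tilde v$. The two equations imply $|x|,|y|\le2\sigma$, however large $D$ is. They also give $\sigma^2\tilde v=Z'Z\tilde v+\sigma Vx+Z'Uy$, so that
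$$\tilde v=\sum_{p\ge0}\Big(\frac{Z'Z}{\sigma^2}\Big)^p\Big(\frac{Vx}{\sigma}+\frac{Z'Uy}{\sigma^2}\Big).$$

The $p$th term has Euclidean norm at most $4\rho^{2p}$. It is also a combination, with bounded coefficients, of the boundedly many columns of $(Z'Z)^pV$ and $(Z'Z)^pZ'U$. These are spread, by Assumption 4(c) and Lemma 3. Truncating the series at a large fixed $p$ shows that $|\tilde v|_{(2z)}=o_p(1)$ on our event.

This bound is uniform over sets of size $2z$, so Lemma 2 applies to the random set $B\cup\hat S$. With (4) it gives $\hat\mu_k\ge(1-o_p(1))\Psi_k(X^0)$. Since $\gamma$ is arbitrary, the proof is complete. □

For Gaussian white noise the limit is explicit. Define the continuous, nondecreasing function
$$\phi(a)=\begin{cases}(a+\sigma_e^2)(a+c\sigma_e^2)/a,&a>\sigma_e^2\sqrt c,\\ \omega,&a\le\sigma_e^2\sqrt c.\end{cases}$$

**Corollary 2.** *Under Assumptions 3(a) and 4(c) with Gaussian white noise, $\hat\mu_k/\phi(a_k)\to_p1$ for each $k\le K$.*

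*Proof.* By Theorem 4, it suffices to prove the claim for $\Psi_k(C+e)$. Passing to subsequences, assume that each $a_k$ converges in $[0,\infty]$. If all limits are finite, then $\Psi_k(C+e)\to_p\phi(\lim a_k)$ for each fixed $k$. This is the result of Benaych-Georges and Nadakuditi (2012, Section 3.1). It is stated there for fixed strengths and random directions, and orthogonal invariance and Weyl's inequality give the present form.

Suppose instead that exactly $p\ge1$ strengths diverge. Weyl's inequality covers $k\le p$. In bases that begin with the $p$ leading singular vectors of $C$, partition $Y=(C+e)/\sqrt T$ into blocks, with $Y_{11}$ of size $p\times p$. Then $\|Y_{11}^{-1}\|=o_p(1)$, the off-diagonal blocks are $O_p(1)$, and
$$Y=\begin{pmatrix}I&0\\Y_{21}Y_{11}^{-1}&I\end{pmatrix}\begin{pmatrix}Y_{11}&0\\0&Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}\end{pmatrix}\begin{pmatrix}I&Y_{11}^{-1}Y_{12}\\0&I\end{pmatrix}.$$
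The outer factors are $I+o_p(1)$ in norm. So the $(p+j)$th singular value of $Y$ equals the $j$th singular value of $Y_{22}$ up to $o_p(1)$. The finite case applies to $Y_{22}$. □

## 4 Counting the Relevant Factors

We measure the noise level by $\hat\omega=\Psi_z(X)$. Under Assumption 3(a), $X-e$ eventually has rank below $z$, so
$$\Psi_{2z}(e)\le\hat\omega\le\Psi_1(e).$$
Thus $\hat\omega\asymp_p1$ under Assumption 1, and $\hat\omega\to_p\omega$ under Assumption 4(b). We set $\hat\mu_0=\infty$, and let $k$ range over $0,\dots,K-1$ in the definitions below.

### 4.1 Thresholding and Difference Estimators

For a threshold $h=h(n)$, define
$$TC=\max\{k:\hat\mu_k>h\hat\omega\},\qquad TD=\max\{k:\hat\mu_k-\hat\mu_{k+1}>h\hat\omega\}.$$

**Theorem 5.** *Under Assumptions 1 and 3, $TC$ and $TD$ are consistent for $r_1$ if $h\to\infty$ and $h=o(b_{r_1})$. Under Assumptions 1 and 2, every diverging $h=O(z)$ qualifies.*

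*Proof.* By Theorem 3, $\hat\mu_k=O_p(1)=o_p(h\hat\omega)$ for $k>r_1$, while $\hat\mu_{r_1}/(h\hat\omega)\to_p\infty$. Both criteria therefore hold at $r_1$ and fail beyond it, wpa1. The last claim follows from Lemma 1. □

The thresholding and difference estimators of F21 are also consistent under his assumptions. Their guarantee needs the threshold to lie in a window of relative width $g(n)^2$, whereas here the window has width $z$.

Under Assumption 3 his estimators can fail outright. Take $\tau=1/2$ and one factor with all loadings equal to $n^{-\epsilon/2}$, where $0<\epsilon<1/2$. Its strength is $n^{1-\epsilon}$, so $r_1=1$. The expansion of $\hat\lambda_k$ in the proof of Theorem 1 gives $m_k=O_p(zn^{-\epsilon})$, and hence $\hat\Upsilon^2_{zk}=O_p(n^{1-2\epsilon})$ for every $k\ge1$. This is below his thresholds, which are of order $n^{1-o(1)}$.

### 4.2 Ratio Estimators

To keep differences among relevant factors from dominating, we cap the trimmed eigenvalues:
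$$\tilde\mu_k=\min(\hat\mu_k,z\hat\omega),\qquad TR=\arg\max_k\ \tilde\mu_k/\tilde\mu_{k+1}.$$

**Theorem 6.** *Under Assumptions 1 and 3, $TR$ is consistent for $r_1$ if $b_{r_1}/\sqrt z\to\infty$. In particular, it is consistent under Assumptions 1 and 2, for every $\tau\in[0,1)$ and all exponents $\alpha_1,\dots,\alpha_r$.*

*Proof.* Put $\beta=\min(b_{r_1},z)$, so that $\beta^2/z\to\infty$. By Theorem 3, $\beta/\tilde\mu_{r_1}=O_p(1)$, and $\tilde\mu_k\asymp_p1$ for $k>r_1$. The ratio at $r_1$ is therefore at least of order $\beta$. Later ratios are $O_p(1)$. Earlier ratios are at most $z\hat\omega/\tilde\mu_{r_1}=O_p(z/\beta)=o_p(\beta)$. Under Assumption 2, Lemma 1 gives $b_{r_1}/z\to\infty$. □

This removes Assumption 5 of F21. By Corollary 1, that assumption cannot be dropped for $FR$.

### 4.3 What No Estimator Can Do

For Gaussian white noise we can count factors whose strength stays bounded. Fix $\delta>0$, and let $K\ge2$. Let $\mathcal M(\delta)$ consist of the sequences of models that satisfy Assumptions 3(a) and 4(c), and in which $C$ has fixed rank $r_1<K$ with $a_{r_1}\ge\delta$. For this class, the target $r_1$ is the rank of $C$.

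**Theorem 7.** *Let the errors be Gaussian white noise.*

*(a) If $\delta>\sigma_e^2\sqrt c$, then $TC$ with any constant $h\in(1,\phi(\delta)/\omega)$ is consistent throughout $\mathcal M(\delta)$.*

*(b) If $\delta<\sigma_e^2\sqrt c$, then no estimator is consistent throughout $\mathcal M(\delta)$, even if $H=0$ is known.*

*(c) If $H$ is instead allowed to affect $\lfloor\epsilon n\rfloor$ series, with $0<\epsilon<1$, then no estimator is consistent throughout the enlarged class when $\delta<\sigma_e^2\sqrt{c/(1-\epsilon)}$.*

Part (b) is the known detection threshold without local factors (Onatski et al. 2013), and we prove it by the standard second-moment method. The new statement is (a): local factors of any size leave this threshold unchanged. Since $z$ may be any $o(n)$ sequence, they may affect any $o(n)$ series, provided that Assumption 4(c) holds for a budget $z\gg s$. Part (c) shows that a positive fraction of the series would be too many.

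*Proof.* For (a), Corollary 2 gives $\hat\mu_{r_1}/\hat\omega\ge\phi(\delta)/\omega-o_p(1)$, and $\hat\mu_k/\hat\omega\to_p1$ for $k>r_1$.

We prove (b) and (c) together, with $\epsilon=0$ in (b). Let $P_0$ be the law of $X=e$. For the alternatives, take $C=\sqrt{\delta/n}\,fw'$ with $f\in\{\pm1\}^T$ and $w\in\{\pm1\}^n$. Let $H$ cancel $C$ on the last $\lfloor\epsilon n\rfloor$ series, and put $n_0=n-\lfloor\epsilon n\rfloor$. Each alternative has $r_1=1$ and $a_1=\delta$, and satisfies Assumption 4(c).

Let $L$ be the likelihood ratio of the uniform mixture of these alternatives with respect to $P_0$. With $(\tilde f,\tilde w)$ an independent copy of $(f,w)$,
$$\mathbb E_0L^2=\mathbb E\exp\Big(\frac{\delta}{n\sigma_e^2}\,f'\tilde f\sum_{i\le n_0}w_i\tilde w_i\Big)\le\mathbb E\,e^{\kappa\zeta^2/2},$$
where
$$\zeta=\frac1{\sqrt{n_0}}\sum_{i\le n_0}w_i\tilde w_i,\qquad\kappa=\frac{\delta^2Tn_0}{\sigma_e^4n^2}.$$
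The inequality uses $\cosh t\le e^{t^2/2}$. By hypothesis, $\kappa$ converges to a limit below one. For an independent standard normal $\xi$,
$$\mathbb E\,e^{\kappa\zeta^2/2}=\mathbb E\,e^{\sqrt\kappa\,\zeta\xi}\le\mathbb E\,e^{\kappa\xi^2/2}=(1-\kappa)^{-1/2}.$$
So $\mathbb E_0L^2$ is bounded. By the Cauchy–Schwarz inequality, an estimator that equals zero wpa1 under $P_0$ also does so under the mixture. It then equals zero wpa1 along some sequence of alternatives. □

Finally, the eigenvectors cannot be dispensed with.

**Theorem 8.** *Let the errors be Gaussian white noise, and let $d=d(n)\to\infty$ at any rate. No function of $XX'$, and hence no function of the eigenvalues of $X'X$, is consistent for $r_1$ in all models that satisfy Assumptions 3 and 4 with $a_{r_1}\ge d$.*

*Proof.* Let $f$ be a vector of ones. In the first model, $H=0$ and $C=f\lambda'$ with $\lambda_i=\sqrt{d/n}$. Then $a_1=d$, $b_1=d(1-2z/n)$ and $r_1=1$. In the second model, $C=0$ and $H=f\gamma'$, where $|\gamma|^2=d$ and $\gamma$ is supported on $s=o(z)$ series. Then $r_1=0$. Choose an orthogonal matrix $O$ with $O'\lambda=\gamma$. If $X$ follows the first model, then $XO$ follows the second, and $(XO)(XO)'=XX'$. □

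When $d\le s$, both models can be given loadings bounded by one.

## 5 Concluding Remarks

In the model of F21, the partial-sum statistic steepens the scree plot, but its growth exponent does not jump at the relevance threshold. Using partial sums to delete series does produce a jump, and it continues to do so when strength and pervasiveness are unrelated. Under Assumption 4, the trimmed scree plot is to first order the one we would see without local factors.

Three limitations remain. The local factors must jointly affect $o(z)$ series, so many small sectors that together cover the whole panel are not handled. The optimality result is for Gaussian white noise, and its threshold $h$ must be chosen below the margin $\phi(\delta)/\omega$. Finally, we report no simulations, and the finite-sample bound (2) is informative only when $z/K$ is large relative to the number of affected series.

## Appendix: Proof of Theorem 1(c)

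We may take $\sigma_e=1$. We use eigenvalue rigidity (Bloemendal et al. 2014, Theorem 2.10) in the following form. Let $N$ be a $T\times n$ matrix of i.i.d. standard normal entries with $n\asymp T$, and let $\gamma_j$ be the classical Marchenko–Pastur location of $\Psi_j(N)$. For every $\epsilon>0$, wpa1,
$$|\Psi_j(N)-\gamma_j|\le n^{\epsilon-2/3}j^{-1/3}\qquad\text{for all }j\le\min(n,T)/2 .$$
The distance from $\gamma_j$ to the upper edge of the Marchenko–Pastur law is of exact order $(j/n)^{2/3}$.

*Step 1: $\hat v_k$ is almost orthogonal to the loadings.* Assume $r\ge1$, since otherwise this step is empty. In bases that begin with the normalized factors and loadings, partition $Y=X/\sqrt T$ with $Y_{11}$ of size $r\times r$. Then $\|Y_{11}^{-1}\|=O_p(n^{-\alpha_r/2})$, and the other three blocks are independent with i.i.d. $N(0,1/T)$ entries.

Let $\sigma=\hat\psi_k^{1/2}$, and partition its singular vectors as $(u_1,u_2)$ and $(v_1,v_2)$. Put
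$$x=\begin{pmatrix}v_1\\u_1\end{pmatrix},\quad w=\begin{pmatrix}u_2\\v_2\end{pmatrix},\quad G=\begin{pmatrix}Y_{21}&0\\0&Y_{12}'\end{pmatrix},\quad W=\begin{pmatrix}0&Y_{22}\\Y_{22}'&0\end{pmatrix}.$$
Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $W$, with orthonormal eigenvectors $\eta_j$. Since $Y_{22}$ is a submatrix of $Y$ and $k>r$, we have $\theta_k\le\sigma\le\|e\|/\sqrt T$. Hence $\hat\psi_k\to_p\omega$.

The singular vector equations read
$$(\sigma I-W)w=Gx,\qquad\begin{pmatrix}Y_{11}'u_1\\Y_{11}v_1\end{pmatrix}=\sigma x-G'w .$$
The second equation implies
$$|x|\le O_p(n^{-\alpha_r/2})\,|G'w|. \tag{6}$$

Since $G$ is independent of $W$, a Gaussian tail bound gives $\max_j|G'\eta_j|^2=O_p(\log n/n)$. Let $j_0=\lceil n^{\alpha_r/2}\rceil$. Rigidity, applied to $Y_{22}$ with $\epsilon=\alpha_r/4$, shows that for some constant $c_3>0$, wpa1,
$$\sigma-\theta_j\ge\theta_k-\theta_j\ge c_3(j/n)^{2/3}\qquad\text{for all }j>j_0 .$$
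Indices beyond the range of the rigidity bound are covered by monotonicity, because $W$ has $O(n)$ eigenvalues. Consequently $\sum_{j>j_0}(\sigma-\theta_j)^{-1}=O_p(n)$.

For $j>j_0$, the first singular vector equation gives $\eta_j'w=\eta_j'Gx/(\sigma-\theta_j)$. Expanding $w$ in the $\eta_j$, and using $|w|^2\le2$,
$$|G'w|\le\sqrt{2j_0}\,\max_j|G'\eta_j|+|x|\sum_{j>j_0}\frac{|G'\eta_j|^2}{\sigma-\theta_j}=O_p\Big(\sqrt{\frac{j_0\log n}{n}}\Big)+O_p(\log n)\,|x| .$$
Combining this with (6) gives $|v_1|\le|x|=o_p(n^{-1/2})$.

*Step 2: the remaining component is uniform.* Let $Q$ be the projection on the orthogonal complement of the columns of $\Lambda$. The law of $X$ is invariant under right multiplication by orthogonal matrices that fix these columns, and $\hat\psi_k$ is almost surely a simple eigenvalue. After giving $\hat v_k$ a random sign, $Q\hat v_k/|Q\hat v_k|$ is therefore uniform on the unit sphere in the range of $Q$. We may represent it as $Q\xi/|Q\xi|$ with $\xi\sim N(0,I_n)$. Since $|\xi-Q\xi|=O_p(1)$, Step 1 gives
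$$|\hat v_k|_{(z)}=(1+o_p(1))\,n^{-1/2}|\xi|_{(z)}+O_p(n^{-1/2}).$$

*Step 3: Gaussian order statistics.* Let $t=2\log(n/z)$, which diverges. Since $\mathbb E(\xi_i^2-t)_+\le2z/n$,
$$|\xi|_{(z)}^2\le zt+\sum_i(\xi_i^2-t)_+=zt+O_p(z).$$
For fixed $\epsilon\in(0,1)$, the number of indices with $\xi_i^2>(1-\epsilon)t$ is binomial, with a mean of larger order than $z$. It therefore exceeds $z$ wpa1. Hence $|\xi|_{(z)}^2=(1+o_p(1))zt$, and
$$m_k=\hat\psi_k|\hat v_k|_{(z)}^2=(1+o_p(1))\,\omega\,\frac{2z\log(n/z)}{n}.$$
Substituting in (1) completes the proof. □

## References

Ahn, S. C. and A. R. Horenstein (2013). Eigenvalue ratio test for the number of factors. *Econometrica 81*, 1203–1227.

Bai, J. and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica 70*, 191–221.

Bai, J. and S. Ng (2023). Approximate factor models with weaker loadings. *Journal of Econometrics 235*, 1893–1916.

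Benaych-Georges, F. and R. R. Nadakuditi (2012). The singular values and vectors of low rank perturbations of large rectangular random matrices. *Journal of Multivariate Analysis 111*, 120–135.

Bhaskara, A. and S. Kumar (2018). Low rank approximation in the presence of outliers. In *APPROX/RANDOM 2018*.

Bloemendal, A., L. Erdős, A. Knowles, H.-T. Yau, and J. Yin (2014). Isotropic local laws for sample covariance and generalized Wigner matrices. *Electronic Journal of Probability 19*(33).

Bloemendal, A., A. Knowles, H.-T. Yau, and J. Yin (2016). On the principal components of sample covariance matrices. *Probability Theory and Related Fields 164*, 459–552.

Chandrasekaran, V., P. A. Parrilo, and A. S. Willsky (2012). Latent variable graphical model selection via convex optimization. *Annals of Statistics 40*, 1935–1967.

Diakonikolas, I., G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart (2019). Robust estimators in high dimensions without the computational intractability. *SIAM Journal on Computing 48*, 742–864.

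Diakonikolas, I., D. Kane, D. Kongsgaard, J. Li, and K. Tian (2021). List-decodable mean estimation in nearly-PCA time. In *Advances in Neural Information Processing Systems 34*.

Fan, J., Y. Yan, and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Farnè, M. (2026). Structural latent dimension under declared links: Margins, tangent cones and detection limits. arXiv:2611.19322.

Freyaldenhoven, S. (2021). Factor models with local factors: Determining the number of relevant factors. Federal Reserve Bank of Philadelphia Working Paper 21-15. Published in *Journal of Econometrics 229* (2022), 80–102. Our numbering follows the working paper.

Ivkov, M. and T. Schramm (2026). Easy, robust approximate message passing for planted spike models. arXiv:2606.00500.

Liao, Y., X. Tong, W. Wang, and D. Xiu (2026). Fixed-order PCA: Theory for overestimated factor models. arXiv:2605.18448.

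Onatski, A. (2010). Determining the number of factors from empirical distribution of eigenvalues. *Review of Economics and Statistics 92*, 1004–1016.

Onatski, A., M. J. Moreira, and M. Hallin (2013). Asymptotic power of sphericity tests for high-dimensional data. *Annals of Statistics 41*, 1204–1231.

Uematsu, Y. and T. Yamagata (2023). Estimation of sparsity-induced weak factor models. *Journal of Business & Economic Statistics 41*, 213–227.

Wei, J. and Y. Zhang (2024). Can principal component analysis preserve the sparsity in factor loadings? arXiv:2305.05934.

Xu, H., C. Caramanis, and S. Sanghavi (2012). Robust PCA via outlier pursuit. *IEEE Transactions on Information Theory 58*, 3047–3064.
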